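# Barriers for Batch Range Mode and Monotone Min-Plus Product from Directed APSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dürr (IPL 2023) gave faster algorithms for Rectangular Monotone Min-Plus Product and for Batch Range Mode. We use randomized reductions to show how far these running times can drop before they speed up All Pairs Shortest Paths (APSP) in directed unweighted graphs.

An $\tilde O(n^{4/3-\varepsilon})$ time algorithm for $n$ range mode queries on an array of length $n$ would solve this APSP problem in time $n^{5/2-9\varepsilon/8+o(1)}$. The previous reduction, by Chan, Vassilevska Williams and Xu (STOC'23), takes effect only below $n^{5/4}$, while the fastest known algorithm would take $n^{11/8+o(1)}$ time if $\omega=2$. Similarly, an $\tilde O(n^{5/2-\varepsilon})$ time algorithm for the square Min-Plus Product with a row-monotone right factor and entries $O(n)$ would give APSP time $n^{5/2-\varepsilon/6+o(1)}$. The threshold $5/2$ equals the exponent of the known algorithm if $\omega=2$. Finally, for $q\le n^{6/7}$ queries, a reduction from a different small-weight Min-Plus Product takes effect below $nq^{1/3}$, and this exponent is attained if $\omega=2$.

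The $n^{5/2}$ hypothesis for directed unweighted APSP was recently refuted by a small margin, so we state all results as explicit relations between running times.

**Keywords.** Batch Range Mode; Monotone Min-Plus Product; Directed Unweighted APSP; Fine-Grained Complexity

## 1 Introduction

A **mode** of a sequence is an element that occurs in it most often. The **Batch Range Mode** problem asks for a mode of each of $q$ given intervals of an array of length $n$. Unless stated otherwise, $q=n$. Vassilevska Williams and Xu [19] beat the classical $\tilde O(n^{3/2})$ bound by a reduction to the **Min-Plus Product** $(A\star B)_{i,j}=\min_k\{A_{i,k}+B_{k,j}\}$ with a monotone factor $B$.

Extending the algorithm of Chi, Duan, Xie and Zhang [9], Dürr [12] computes this product in time $\tilde O(n^{(1+\beta+\mu+\omega(\beta))/2})$ when the inner dimension is $n^\beta$ and the entries are $O(n^\mu)$. She also solves Batch Range Mode in time $\tilde O(n^{(6+2\omega)/(5+\omega)})$. Di Gravina [10] has since lowered the latter bound to $O(n^{1.3945})$. If $\omega=2$, the same analysis gives the exponent $11/8$.

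It is natural to ask how much room is left. In Dürr's algorithm, elements with at most $T$ occurrences are handled by a simple $\tilde O(nT)$ time routine, and the Min-Plus Product has dimension $n/T$. Even a quadratic time product would therefore leave the running time at $n^{4/3}$. One might hope to get past this point by replacing the simple routine. We show that this routine already solves the central case of APSP in directed unweighted graphs. The same idea gives a barrier for the Monotone Min-Plus Product itself.

**Table 1.** Exponents of $n$. The *threshold* of a reduction is the exponent at which it reproduces the classical running time of its source problem. In the first three rows the source is directed unweighted APSP, with classical exponent $5/2$.

| Problem | Previous threshold | New threshold | Algorithm if $\omega=2$ |
|---|---|---|---|
| Batch Range Mode | $5/4$ [8] | $4/3$ | $11/8$ [10] |
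| Batch Range Mode, all frequencies $O(n^{1/3})$ | – | $4/3$ | $4/3$ [19], for any $\omega$ |
| Monotone Min-Plus Product, $\beta=\mu=1$ | $5/2$ for the column-monotone variant [13] | $5/2$ | $5/2$ [9] |
| Batch Range Mode, $q=n^\gamma$ with $\gamma\le 6/7$ † | – | $1+\gamma/3$ | $1+\gamma/3$ (Theorem 3, using [10]) |

† The source problem in this row is the Min-Plus Product of Theorem 3.

**Definitions.** An **$(a,b,c;W)$-product** is the Min-Plus Product of an $a\times b$ matrix and a $b\times c$ matrix with entries in $\{0,\dots,W\}$, where $W\ge1$. No other structure is assumed. All parameters are polynomially bounded in $n$, and non-integer parameters are rounded up.

As in [12], a matrix is **monotone** if its entries are non-negative integers and its rows are non-decreasing. In the **Rectangular Monotone Min-Plus Product** with parameters $(\beta,\mu)$, the factor $A$ is an $n\times n^\beta$ integer matrix and $B$ is a monotone $n^\beta\times n$ matrix with entries $O(n^\mu)$. We write $\omega(\beta)$ for the exponent of the ordinary product of this shape in characteristic zero, and $\omega=\omega(1)$.

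We work on the word RAM, and $\tilde O$ hides polylogarithmic factors. All algorithms may be randomized and must be correct with high probability.

**Results.** By Zwick's algorithm [21] and the reductions of [6], the central case of directed unweighted APSP is the $(n,\sqrt n,n;\sqrt n)$-product. The naive algorithm and the small-weight algorithm of [4] both have exponent $5/2$ on it. Our main result reduces this product to Batch Range Mode.

**Theorem 1.** *Let $0<\varepsilon<1/3$ and suppose that Batch Range Mode can be solved in $\tilde O(n^{4/3-\varepsilon})$ time. Then*

*(a) the $(n,\sqrt n,n;\sqrt n)$-product can be computed in $\tilde O(n^{5/2-3\varepsilon/2})$ time, and*

*(b) directed unweighted APSP can be solved in $n^{5/2-9\varepsilon/8+o(1)}$ time.*

*If the assumed algorithm only handles arrays in which every element occurs $O(n^{1/3})$ times, then (a) still holds, and (b) holds with time $n^{5/2-\varepsilon/2+o(1)}$.*

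The second result concerns the main theorem of [12].

**Theorem 2.** *Let $0<\beta\le1\le\mu\le2$ and $\varepsilon>0$. Suppose that the Rectangular Monotone Min-Plus Product with parameters $(\beta,\mu)$ can be computed in $\tilde O(n^{1+\beta+\mu/2-\varepsilon})$ time. Then the $(n,n^{\mu/2},n;n^{\mu/2})$-product can be computed in $\tilde O(n^{2+\mu/2-\varepsilon/2})$ time. If $\mu=1$, then directed unweighted APSP can be solved in $n^{5/2-\varepsilon/6+o(1)}$ time.*

Dürr's exponent exceeds this threshold by $(\omega(\beta)-1-\beta)/2$. For square matrices and every $\mu\in[1,2]$, the difference is at most $1/8$ because $\omega\le9/4$ [16], and it vanishes if $\omega=2$. For $\beta<1$ a gap remains.

With fewer queries, the threshold for Batch Range Mode meets the algorithm if $\omega=2$.

**Theorem 3.** *Consider Batch Range Mode with $q=n^\gamma$ queries, where $0<\gamma\le1$, and let $N=q^{1/3}$.*

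*(a) If it can be solved in $\tilde O(n^{1+\gamma/3-\varepsilon})$ time, then so can the $(N,n/N,N;N)$-product, whose naive cost is $n^{1+\gamma/3}$.*

*(b) If $\omega=2$ and $\gamma\le6/7$, then it can be solved in $n^{1+\gamma/3+o(1)}$ time.*

Part (b) is di Gravina's algorithm with different parameters. The product in (a) has a long inner dimension, and we do not claim a reduction from APSP to it.

**Reductions and hypotheses.** Alman and Vassilevska Williams [3] refuted the APSP Hypothesis and its directed unweighted version. The published savings are small: for directed unweighted APSP, Uznański [17] obtains $O(n^{2.4999})$ time. For comparison, an $O(n^{1.3})$ time algorithm for Batch Range Mode would give $O(n^{2.463})$ by Theorem 1, and no improvement by the reduction of [8].

Our theorems are not unconditional lower bounds, and they use neither refuted hypothesis. Let $\rho$, $\theta$ and $\delta$ be the true exponents of Batch Range Mode, of the $(n,\sqrt n,n;\sqrt n)$-product and of directed unweighted APSP. Since $\theta,\delta\le5/2$, Theorem 1 gives

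$$\rho\ \ge\ 1+\tfrac23(\theta-2)\qquad\text{and}\qquad\rho\ \ge\ \tfrac89(\delta-1).$$

The reduction of [8] gives $\rho\ge1+\frac12(\theta-2)$. The new inequality is thus stronger for every possible value $\theta>2$. We do not close the gap between $4/3$ and $11/8$.

**Related work.** Chan, Durocher, Larsen, Morrison and Wilkinson [5] reduced Boolean matrix multiplication to range mode, and we use their array of concatenated permutations. Goldstein, Lewenstein and Porat [14] applied that array to set disjointness. The closest work to Theorem 1 is [8, Sections 6.3 and 7.3], where a matrix entry is encoded by the number of occurrences of an element. We encode it by the position of a single occurrence.

The array of [5] also gives the threshold $4/3$ directly from another problem: computing $m^{3/2}$ prescribed entries of an $m\times\sqrt m$ by $\sqrt m\times m$ Boolean product (see [1, 2]). We know of no reduction from APSP that reaches $4/3$ along this route. Those arrays have only $O(n^{1/3})$ distinct elements, so they also say nothing about arrays with low frequencies.

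The closest work to Theorem 2 is by Fischer [13, Theorem 1.16], who obtains the threshold $5/2$ from APSP when the factors are monotone along the *inner* index. This is the column-monotone variant treated in [12, Appendix B]. In Dürr's main theorem, and in her range mode algorithm, $B$ is monotone along an *outer* index. We are not aware of an earlier reduction with threshold $5/2$ for that case.

Several of our tools are standard. Treating the three indices of a product symmetrically goes back to [18], and splitting by the value of one entry is used in [20]. Bit scaling appears in this form in [10, 15]. Random samples of growing size are used for Min-Plus Product in [7], and listing by repeated halving in [11].

## 2 From Min-Plus Product to Listing

In this section we reduce an $(a,b,c;W)$-product to a listing problem. Call an $a\times c$ matrix $L$ with entries in $\{-1,\dots,2W\}$ a **lower estimate** for $A$ and $B$ if

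$$L_{i,j}\le A_{i,k}+B_{k,j}\qquad\text{for all }i,k,j. \tag{1}$$

A triple $(i,k,j)$ is **tight** if equality holds in (1). In **Tight Listing** we are given $A$, $B$ and a lower estimate $L$, and must output all tight triples.

**Lemma 4.** *Fix $a,b,c,W$ and $X,Y\ge1$. Suppose that Tight Listing with outer dimensions $a$ and $c$, inner dimension at most $b$ and entries of $A,B$ in $\{0,\dots,W\}$ can be solved in time $X+Yt$, where $t$ is the number of tight triples. Then the $(a,b,c;W)$-product can be computed in $\tilde O(X+Yac+ab+bc)$ time.*

**Overview.** The direct way to compute a product is to ask, for every pair $(i,j)$, for the best index $k$. Tight Listing has no preferred direction. We may instead ask, for every pair $(i,k)$, which columns $j$ make the triple tight. Both applications of Lemma 4 do this.

The promise (1) is what makes such questions cheap. In Section 3.1 it lets us replace two equalities by two inequalities, and inequalities describe prefixes of sorted lists. In Section 3.2 it lets us switch off a column with a penalty of only $1$, which keeps the entries of the monotone matrix small.

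To prove Lemma 4 we obtain lower estimates by scaling. The number of tight triples can be as large as $abc$. We therefore reveal the inner indices in random batches and discard a pair $(i,j)$ as soon as it has appeared in a tight triple.

Throughout, we treat the assumed subroutines as always correct. Their error probability can be made polynomially small by $O(\log n)$ repetitions, keeping the majority answer or, for a range mode query, the candidate that occurs most often in the range. Expected running times are turned into worst-case bounds by restarting runs that take too long.

### 2.1 Algorithm

**Find the exact entries.** Given a lower estimate $L$, this procedure marks the pairs $(i,j)$ with $L_{i,j}=(A\star B)_{i,j}$.

Let $m=\lceil\log_2b\rceil$. Every $k\in[b]$ independently draws a uniform number $z_k\in[2^m]$. Define the batches

$$K_0=\{k:z_k=1\},\qquad K_s=\{k:2^{s-1}<z_k\le2^s\}\quad(1\le s\le m).$$

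Start with a copy $L'$ of $L$. For $s=0,\dots,m$, skipping empty batches, do the following.

1. Run Tight Listing with the estimate $L'$ on the columns $K_s$ of $A$ and the rows $K_s$ of $B$.
2. For every listed triple $(i,k,j)$, mark $(i,j)$ and set $L'_{i,j}=-1$.

**Compute the product.** Let $h$ be the smallest integer with $2^h>W$. For $0\le l\le h$ define

$$A^{(l)}=\lfloor A/2^l\rfloor,\qquad B^{(l)}=\lfloor B/2^l\rfloor,\qquad C^{(l)}=A^{(l)}\star B^{(l)}.$$

Then $C^{(h)}=0$ and $C^{(0)}=A\star B$. For $l=h-1,\dots,0$, set $L=2C^{(l+1)}$ and perform two passes. In each pass, find the exact entries of $L$ with respect to $A^{(l)}$ and $B^{(l)}$, and add $1$ to every unmarked entry. The resulting matrix is taken as $C^{(l)}$.

**Total running time.** There are $2h(m+1)=\tilde O(1)$ calls to Tight Listing, each prepared in $O(ab+bc+ac)$ time. By Lemma 5 they list $\tilde O(ac)$ triples in expectation, and by Lemma 6 the output is correct. Lemma 4 follows by linearity of expectation.

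### 2.2 Proof of correctness

**Lemma 5.** *The first procedure marks exactly the pairs with $L_{i,j}=(A\star B)_{i,j}$. In expectation it lists at most $(m+1)ac$ triples.*

*Proof.* Lowering entries of $L$ and removing inner indices both preserve (1), so every call is a valid instance of Tight Listing.

Fix $(i,j)$, and call $k$ a witness if $(i,k,j)$ is tight for $L$. Let $w$ be the number of witnesses. By (1), the entry is exact if and only if $w\ge1$. If $w=0$, the pair is never listed. Otherwise it is marked in the first batch that contains a witness. It is not listed afterwards, because all sums $A_{i,k}+B_{k,j}$ are non-negative.

Let $w\ge1$. Batch $K_0$ contains $w/2^m\le1$ witnesses in expectation. For $s\ge1$ put $p=2^{s-1-m}$. An index lies in $K_s$ with probability $p$, and in an earlier batch also with probability $p$. A witness is listed in round $s$ exactly when it lies in $K_s$ and no other witness lies in an earlier batch. Hence the expected number of triples listed for $(i,j)$ in round $s$ is

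$$wp(1-p)^{w-1}.$$

This is the probability that a binomial variable with parameters $w$ and $p$ equals $1$, so it is at most $1$. Summing over rounds and pairs proves the claim. ∎

**Lemma 6.** *At level $l$, the matrix $L$ is always a lower estimate for $A^{(l)}$ and $B^{(l)}$, and after two passes it equals $C^{(l)}$.*

*Proof.* The entries of $A^{(l)}-2A^{(l+1)}$ and $B^{(l)}-2B^{(l+1)}$ are $0$ or $1$. Therefore

$$2C^{(l+1)}_{i,j}\le C^{(l)}_{i,j}\le2C^{(l+1)}_{i,j}+2,$$

and initially $C^{(l)}_{i,j}-L_{i,j}\in\{0,1,2\}$. By Lemma 5, a pass decreases every positive difference by one and leaves zero differences unchanged. ∎

## 3 Applications

We now solve Tight Listing with Batch Range Mode and with the Monotone Min-Plus Product, and then treat few queries. The calculations that pass from products to APSP are in Appendix A.

### 3.1 Batch Range Mode

Let $\pi_1,\dots,\pi_a$ and $\sigma_1,\dots,\sigma_b$ be orderings of a finite set $U$, viewed as strings. Write $\overline{\pi}$ for the reversal of $\pi$. Following [5], form the array

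$$\overline{\pi_a}\cdots\overline{\pi_2}\;\overline{\pi_1}\;\sigma_1\,\sigma_2\cdots\sigma_b. \tag{2}$$

In [5] each ordering stores one set. We use all of its prefixes.

**Lemma 7.** *Let $P$ be a prefix of $\pi_i$ and $Q$ a prefix of $\sigma_k$. At most one range mode query on the array (2) decides whether $P$ and $Q$ share an element.*

*Proof.* No query is needed if $P$ or $Q$ is empty. Otherwise query the contiguous range

$$\overline P\;\overline{\pi_{i-1}}\cdots\overline{\pi_1}\;\sigma_1\cdots\sigma_{k-1}\;Q.$$

An element $u\in U$ occurs in it $i+k-2+\mathbf 1[u\in P]+\mathbf 1[u\in Q]$ times. If $P\cap Q$ is non-empty, every mode therefore lies in $P\cap Q$. So it suffices to test the returned element, which takes constant time with a table of its positions in the orderings. ∎

Let $\mathrm{RM}(N,q)\ge N+q$ be a time bound for answering at most $q$ range mode queries on an array of length at most $N$.

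**Lemma 8.** *The $(a,b,c;W)$-product can be computed in time*

$$\tilde O\big(\mathrm{RM}((a+b)c,\ abW+ac)\big).$$

*Every element occurs at most $a+b$ times in the arrays that are used.*

*Proof.* We solve Tight Listing for $A$, $B$ and $L$. A smaller inner dimension only shrinks the construction, so assume that it equals $b$.

*Tests.* For $i\in[a]$, $k\in[b]$, $x\in\{0,\dots,2W\}$ and $J\subseteq[c]$ define

$$Z(i,k,x,J)=\{j\in J:L_{i,j}\ge x\}\ \cap\ \{j\in J:B_{k,j}\le x-A_{i,k}\}.$$

If $j$ belongs to this set, then by (1)

$$A_{i,k}+B_{k,j}\ \le\ x\ \le\ L_{i,j}\ \le\ A_{i,k}+B_{k,j},$$

so equality holds throughout. Conversely, a tight triple with $L_{i,j}=x$ satisfies both defining inequalities. Hence

$$Z(i,k,x,J)=\{j\in J:\ (i,k,j)\text{ is tight and }L_{i,j}=x\}. \tag{3}$$

The *test* $(i,k,x,J)$ is *positive* if this set is non-empty. When $J$ ranges over a partition of $[c]$, equation (3) shows that each tight triple belongs to exactly one test. So at most $t$ of these tests are positive.

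*Arrays.* Let $\mathcal P_0=\{[c]\}$. Obtain $\mathcal P_{d+1}$ from $\mathcal P_d$ by halving every part as evenly as possible and keeping singletons. At depth $\lceil\log_2c\rceil$ all parts are singletons.

For a part $J$, let $\pi_i$ list $J$ by non-increasing $L_{i,j}$, and let $\sigma_k$ list $J$ by non-decreasing $B_{k,j}$. The two sets defining $Z(i,k,x,J)$ are prefixes of $\pi_i$ and $\sigma_k$, and binary search finds their lengths. By Lemma 7, one query on the corresponding array (2) evaluates the test.

Let $S_d$ be the concatenation of these arrays over all $J\in\mathcal P_d$. It has length $(a+b)c$ and is built in $\tilde O((a+b)c)$ time. Every element occurs in it exactly $a+b$ times.

*Listing.* At depth $0$, evaluate all $ab(2W+1)$ tests on $S_0$. For every positive test $(i,k,x,J)$ at depth $d$, evaluate on $S_{d+1}$ the at most two tests $(i,k,x,J')$ with $J'\in\mathcal P_{d+1}$ and $J'\subseteq J$. Every depth after the first thus has at most $2t$ tests. The test containing a given tight triple is positive at every depth. By (3), the positive tests at the last depth are therefore exactly the tight triples.

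*Running time.* Put $q=abW+ac$ and $T=\mathrm{RM}((a+b)c,q)$. At each depth we submit the queries in batches of at most $q$. Tight Listing then takes $\tilde O(T+tT/q)$ time. Apply Lemma 4 with $X=\tilde O(T)$ and $Y=\tilde O(T/q)$. Since $ac\le q$ and $ab+bc\le T$, the product is computed in $\tilde O(T)$ time. ∎

*Proof of Theorem 1.* Write $\rho=4/3-\varepsilon$ for the assumed exponent. Consider an $(n,n^\beta,n;O(n^{1-\beta}))$-product with $0\le\beta\le1$. Cut $A$ into $O(n^{1-\beta})$ blocks of $n^\beta$ rows, and apply Lemma 8 to each block with $a=b=n^\beta$ and $c=n$. The array length and the number of queries are both $O(n^{1+\beta})$. The total time is

$$\tilde O\big(n^{1-\beta+\rho(1+\beta)}\big)=\tilde O\big(n^{2+(\rho-1)(1+\beta)}\big). \tag{4}$$

For $\beta=1/2$ this is $\tilde O(n^{5/2-3\varepsilon/2})$, which proves (a). Part (b) follows from (4) and Lemma 10, because $1+9\rho/8=5/2-9\varepsilon/8$.

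For $\beta=1/2$, the arrays can be padded with fresh elements to length $N=\Theta(n^{3/2})$, and every element occurs $O(\sqrt n)=O(N^{1/3})$ times. So (a) needs only the restricted algorithm. The last claim then follows from Lemma 9 with $\eta=3\varepsilon/2$. ∎

**Smaller frequencies.** The same barrier applies at every cutoff $T\le n^{1/3}$. With $a=b=W=T$ and $c=n/T$, Lemma 8 uses $O(n)$ queries on arrays of length $O(n)$ with frequencies $O(T)$. The naive cost of this product is $nT$. A polynomial saving over the $\tilde O(nT)$ time routine of [12, 19] therefore gives the same saving for the $(T,T,n/T;T)$-product.

### 3.2 Rectangular Monotone Min-Plus Product

An arbitrary matrix with entries at most $W$ becomes monotone when $jW$ is added to its $j$-th column. With $n$ columns this produces entries of size $nW$, which is too large for our purpose. In the construction below, the large offset is paid only once for each inner index of the source product.

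*Proof of Theorem 2.* Let $\varphi=1+\beta+\mu/2-\varepsilon$. The assumed algorithm writes $n^2$ entries, so $\varphi\ge2$ and hence $\varepsilon\le\mu/2$. Set

$$D=\lceil n^{\mu/2}\rceil,\qquad c=\lceil n^\beta\rceil,\qquad s=\lfloor n/D\rfloor,\qquad g=\lceil Dn^{-\varepsilon/2}\rceil.$$

Since $D\le n$, we have $s\ge\max\{1,n/(2D)\}$. Also $g=O(n^{\mu/2-\varepsilon/2})$. We solve Tight Listing with outer dimensions $n$ and $c$, inner dimension at most $D$, and $W=D$.

*One monotone product.* Partition $[c]$ into $\lceil c/g\rceil$ groups of size at most $g$. One call handles $s$ groups $G_1,\dots,G_s$, where the last call may be filled up with empty groups. Define

$$A'_{i,j}=2D-L_{i,j},\qquad B'_{j,(k,u)}=B_{k,j}+\mathbf 1[j\notin G_u]+u+k(D+s).$$

Here $j\in[c]$ is the new inner index. The columns of $B'$ are the pairs $(k,u)$ with $u\in[s]$, in lexicographic order. There are at most $Ds\le n$ of them, and we repeat the last one until there are $n$.

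The rows of $B'$ are non-decreasing. From $(k,u)$ to $(k,u+1)$, the indicator drops by at most $1$ and the offset grows by $1$. Between consecutive values of $k$ we have

$$B'_{j,(k,s)}\ \le\ D+1+s+k(D+s)\ =\ 1+(k+1)(D+s)\ \le\ B'_{j,(k+1,1)}.$$

The entries are non-negative and at most $O(D^2+n)=O(n^\mu)$, because $\mu\ge1$. So $A'\star B'$ is an instance with parameters $(\beta,\mu)$.

*Reading the result.* By construction,

$$(A'\star B')_{i,(k,u)}+A_{i,k}-2D-u-k(D+s)=\min_{j\in[c]}\big\{(A_{i,k}+B_{k,j}-L_{i,j})+\mathbf 1[j\notin G_u]\big\}.$$

Both summands inside the minimum are non-negative, the first by (1). The minimum is therefore zero if and only if $(i,k,j)$ is tight for some $j\in G_u$. In that case we scan $G_u$ and output its tight triples for this pair $(i,k)$. Each scan costs $O(g)$ and outputs at least one new triple.

*Running time.* All groups are covered by $O(1+cD/(gn))=O(n^{\varepsilon/2})$ calls. Hence Lemma 4 applies with $X=\tilde O(n^{\varphi+\varepsilon/2})$ and $Y=O(g)$. It computes the $(n,D,c;D)$-product in time

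$$\tilde O\big(n^{\varphi+\varepsilon/2}+gnc+n^2\big)=\tilde O\big(n^{1+\beta+\mu/2-\varepsilon/2}\big).$$

An $(n,D,n;D)$-product splits by columns into $O(n^{1-\beta})$ such products, which proves the first claim. For $\mu=1$, the second claim follows from Lemma 9 with $\eta=\varepsilon/2$. ∎

### 3.3 Batch Range Mode with few queries

Lemma 8 spends at least one query on each entry of the product. When queries are scarce we start from a product with few entries, and no listing is needed.

*Proof of Theorem 3(a).* Let $U$ be the set of the $n/N$ inner indices. For each row $i$ of $A$, order $U$ by non-decreasing $A_{i,k}$. For each column $j$ of $B$, order $U$ by non-decreasing $B_{k,j}$. The array (2) for these $2N$ orderings has length $O(n)$.

We have $(A\star B)_{i,j}\le z$ if and only if, for some $x\in\{0,\dots,N\}$, the prefixes

$$\{k:A_{i,k}\le x\}\qquad\text{and}\qquad\{k:B_{k,j}\le z-x\}$$

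intersect. By Lemma 7, one step of binary search on all $N^2$ entries simultaneously takes $N^2(N+1)=O(q)$ queries. After $O(\log N)$ steps the product is known. ∎

For the upper bound we use the following corollary of [10, Theorem 2.1]. Suppose that an $a\times r$ matrix has non-decreasing columns, an $r\times a$ matrix has non-decreasing rows, and all entries lie in $\{0,\dots,R\}$. Then any $q$ prescribed entries of their Min-Plus Product can be computed in time

$$\Big(M+\sqrt{M\,rR\min\{R,\sqrt q\}}\Big)\,n^{o(1)}, \tag{5}$$

where $M$ is the cost of the ordinary product of this shape. If $\omega=2$, we can take $M=(a^2+ar)n^{o(1)}$.

*Proof of Theorem 3(b).* We follow [10, Section 3] and omit $n^{o(1)}$ factors. We first compute the largest frequency in each query range. For each power of two $v$, consider the class of elements whose total number of occurrences lies in $[v,2v)$. It has $r\le n/v$ elements.

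- If $v\le q^{1/3}$, the routine for infrequent elements [10, Section 3.1] takes time $O(nv+q)=O(nq^{1/3})$.
- If $v\ge q^{2/3}$, count every element of the class in every query by binary search. This takes time $O(n+qr)=O(nq^{1/3})$.

For the remaining classes, cut the array into $a=q^{2/3}$ blocks of length $O(n/a)$. For each query, count directly the elements that occur in its at most two partially covered blocks. This takes time $O(qn/a)=O(nq^{1/3})$.

Every other element occurs in the query only within fully covered blocks. Let $F_e(x)$ be the number of occurrences of $e$ in the first $x$ blocks. The largest frequency of the class in blocks $x+1,\dots,y$ is

$$2v-\min_e\{F_e(x)+(2v-F_e(y))\}.$$

With $x$ increasing and $y$ decreasing, this is a product to which (5) applies with $R=2v$. We have $M=O(a^2+an/v)=O(nq^{1/3})$ and $rR=O(n)$. The square root in (5) is at most a constant times

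$$\sqrt{(an/v)\cdot n\cdot v}+\sqrt{a^2\cdot n\cdot\sqrt q}\ =\ nq^{1/3}+n^{1/2}q^{11/12}.$$

The second term is at most the first because $q\le n^{6/7}$. Taking the maximum over the $O(\log n)$ classes gives the frequencies.

A mode is recovered by repeatedly halving the set of candidate elements, as in [10, Section 3.3]. At each of the $O(\log n)$ levels, the relevant subsequences are disjoint and can be concatenated into one instance of length at most $n$ with at most $q$ queries. ∎

## A Running Times for Directed Unweighted APSP

Zwick's randomized algorithm [21] computes all distances with $\tilde O(n^2)$ work and $O(\log n)$ Min-Plus Products. For some $1\le\ell\le n$, each product has outer dimensions $n$, inner dimension $\tilde O(n/\ell)$ and entries in $\{0,\dots,\ell\}\cup\{\infty\}$. We can replace $\infty$ by $2\ell+1$ and read results above $2\ell$ as infinite. It therefore suffices to bound the time for the $(n,n^\beta,n;O(n^{1-\beta}))$-product for all $\beta\in[0,1]$.

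The naive algorithm has exponent $2+\beta$, and the small-weight algorithm [4] has exponent $1-\beta+\omega(\beta)$. Uznański [17] proves $\omega(\beta)\le1+\beta+\frac1{4\beta}$ for $\beta\ge1/2$. So the product can be computed in time

$$n^{2+1/(4\beta)+o(1)}\qquad\text{for }\beta\ge1/2. \tag{6}$$

The first lemma is a quantitative form of an implication from [6].

**Lemma 9.** *If the $(n,\sqrt n,n;\sqrt n)$-product can be computed in $\tilde O(n^{5/2-\eta})$ time, then directed unweighted APSP can be solved in $n^{5/2-\eta/3+o(1)}$ time.*

*Proof.* Cut the inner dimension into pieces of size at most $\sqrt n$. Cut the range of the entries into intervals of $w=\lfloor\sqrt n/2\rfloor$ consecutive integers. For each piece and each pair of intervals, keep the entries of $A$ in the first interval and the entries of $B$ in the second. Subtract the left endpoints, and replace all other entries by $2w-1$, which acts as infinity. This gives $(n,\sqrt n,n;\sqrt n)$-products. After the offsets are restored, the minimum of their finite results is the desired product.

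If $\beta=1/2-x$ with $x\ge0$, there are $O(n^{2x})$ such products, which gives the exponent $5/2-\eta+2x$. The naive algorithm has exponent $5/2-x$.

If $\beta=1/2+x$ with $0\le x\le1/2$, there are $O(n^x)$ such products, which gives the exponent $5/2-\eta+x$. The exponent in (6) is $2+\frac1{2+4x}\le5/2-x/2$.

In both cases, one third of the first bound plus two thirds of the second equals $5/2-\eta/3$. The smaller of the two bounds is at most this average. ∎

**Lemma 10.** *Let $1<\rho<4/3$. If the time bound (4) holds for all $\beta\in[0,1]$, then directed unweighted APSP can be solved in $n^{1+9\rho/8+o(1)}$ time.*

*Proof.* The exponent in (4) increases with $\beta$, and the exponent in (6) decreases. They agree at

$$\beta_0=\frac12\left(\sqrt{\frac{\rho}{\rho-1}}-1\right),$$

and $\beta_0>1/2$ because $\rho<4/3$. Use (4) for $\beta\le\beta_0$ and (6) otherwise. The resulting exponent is at most

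$$2+(\rho-1)(1+\beta_0)=2+\frac{\rho-1+\sqrt{\rho(\rho-1)}}{2}.$$

The inequality of arithmetic and geometric means, applied to $\rho/2$ and $2(\rho-1)$, gives $\sqrt{\rho(\rho-1)}\le5\rho/4-1$. Hence the exponent is at most $1+9\rho/8$. ∎
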